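# Memoryless Tolls for Learning Approximate Equilibria in Large Anonymous Games

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kash, Friedman, and Halpern showed that simple stage learners reach equilibrium in large anonymous games whose best-reply dynamics converge, and proposed building systems on such games. We show that a designer can produce such a game without knowing the agents' utilities. The designer splits the agents into random groups and charges bounded tolls that depend only on what the groups are currently doing. Consider any game with Lipschitz utilities and any distribution of types. With probability 1 − δ over a one-time choice of the toll function, approximate best-reply dynamics with a common revision rate reach and remain in δ-equilibrium of the *original* game. From then on, all but a δ fraction of agents face tolls of at most δ. Given a bound on the number of types, the tolled game can be made to satisfy the hypothesis of Kash et al. exactly. The time needed is independent of the number of agents. It is exponential in the number of actions in general, which is unavoidable, and polynomial for random matching games. The tolls need not be efficiently computable. No tolls of this kind can guarantee dominance solvability.

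## 1. INTRODUCTION

Simple learning algorithms cycle in many games. Kash, Friedman, and Halpern [15] argued that this need not trouble the builder of a distributed system, who chooses the game. They proved that stage learners, who see only their own payoffs, learn to play an approximate equilibrium of any large anonymous game in which approximate best-reply dynamics converge.

This leaves the designer with the task of finding such a game. The condition is restrictive: it fails in rock-paper-scissors, and it fails when identical agents choose between two identical congested links. Moreover, agents need to learn precisely because the designer does not know their preferences, including how they are affected by one another. How can she repair a game that she does not know?

We show that she can do so with tolls. She assigns agents to random groups and fixes, once and for all, a Lipschitz function from the groups' current action distributions to tolls. She adds no actions, collects no reports, and keeps no history, so the result is again a large anonymous game. Tolls large enough to dictate behavior would make convergence trivial. We therefore require that play becomes *δ-settled*: all but a δ fraction of agents play δ-best replies of the original game, and all but a δ fraction face tolls of at most δ on every action.

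In Section 3, we prove the following for games with k actions and L-Lipschitz utilities. Each statement holds for every fixed game with probability 1 − δ over the choice of the toll function. Agents may revise at any common rate, which the designer need not know.

- For any distribution of types, play is settled from time (kL/δ)^{O(k)} on.
- If utilities come from a known class and have Lipschitz gradients, the time is polynomial in k, L, 1/δ, and the metric entropy of the class. For random matching with arbitrary private payoff matrices, it is polynomial in k and 1/δ.
- If there are at most m types, the time is polynomial in these quantities and m, with no smoothness assumption. In this case approximate best-reply dynamics converge in exactly the sense of [15].

The guarantees carry over to large finite populations of stage learners. We also give one deterministic toll function under which synchronous best replies are settled in all but boundedly many stages of every game. Its bound is much larger.

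The main idea is that a small part of the population can serve as the memory that the toll function lacks. Its actions store a clock and the results of experiments on the other agents. Those results determine tolls that hold even an unstable equilibrium in place, and that are small for almost everyone.

In Section 4, we show that tolls cannot guarantee dominance solvability. Thus the condition of [15] can be met in settings where this stronger one cannot. We also show that meeting a deadline requires randomization, and that exponential time is necessary in general.

## 2. RELATED WORK

One approach leaves the game alone and changes the learners. Hart and Mas-Colell [11] showed that no smooth uncoupled dynamics converge in all games. Regret testing [8] gets around this by random search, but has no time bound independent of the population. Scalable guarantees for independent learners, such as [25], assume structure such as monotonicity.

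Another approach designs a fixed game with good dynamics. The closest work is Sandholm's [23], whose prices yield a potential game with an efficient equilibrium. His planner need not know agents' idiosyncratic valuations, but must know the externalities. Monderer and Tennenholtz [21] use payments that are rarely collected, in a known game. Healy and Mathevet [12] give contractive mechanisms for concave quasilinear economies, and Jordan [14] shows obstacles to stable implementation in general economies. Abreu and Matsushima [1] obtain dominance solvability when the mechanism itself chooses the outcome. Mediators for large games [16] ask agents to report their utility functions, which stage learners do not know.

A third approach lets the designer adapt over time. Bhaskar et al. [3] find tolls for routing games with unknown latencies by observing equilibria. Zhang et al. [26] learn a finite game by paying its players. These designers have memory. We know of no earlier fixed toll rule that brings best-reply learners to equilibrium under arbitrary unknown and heterogeneous externalities.

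Several of our tools are borrowed:

- That game dynamics can carry out computations is known [7]. Wang [24] stores an equilibrium search in strategy coordinates, using an update built from the full payoff table.
- We learn the type distribution by the multiplicative weights argument of Hardt and Rothblum [9], and make measurements repeatable by random rounding, as in [13].
- We hold equilibria using ideas from purification [10], the greedy algorithm [6], approachability [4], and the control of unstable orbits [22].
- The deterministic scheme follows the universal controllers of Mårtensson [18].

## 3. THEORETICAL RESULTS

### 3.1 Large Anonymous Games

Let A = {1, …, k} be the set of actions, with k ≥ 2. Let Δ be the set of distributions on A, and let u be the uniform one. We write ‖·‖ for the L1 norm, B(x, r) for a closed ball in Δ, and clip for truncation to [0, 1]. Fix L ≥ 1 and 0 < δ < 1/3.

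A *type* is a function v : A × Δ → [0, 1] with |v(a, ρ) − v(a, ρ′)| ≤ L‖ρ − ρ′‖. It gives the expected utility of action a when the population's action distribution is ρ. The set of all types is compact in the supremum metric.

The designer knows a closed set 𝒰 of possible types, which may be the set of all types. Let H(α) be one plus the logarithm of the size of a smallest α-net of 𝒰. A *game* is a probability distribution μ on 𝒰, and is unknown to the designer. As in [15], the population is infinite until we say otherwise.

A *toll scheme* has two parts.

- There is a finite set of groups g, with positive weights w_g summing to 1. Agents are assigned to groups at random, so each group has type distribution μ.
- Each group has a Lipschitz function p_g(π) ∈ [0, 2]^A. Here π = (π_g) lists the groups' current action distributions, which we call *loads*.

In the tolled game, an agent of type v in group g gets v(a, ρ) − p_g(π)(a) from action a, where ρ = Σ w_g π_g. This is a large anonymous game if we regard (g, a) as an action available to group g. The *size* of a scheme is the largest of its number of groups, its Lipschitz constant, and the numbers 1/w_g.

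A *profile* σ assigns a mixed action σ_g(v) measurably to each group and type. Its loads are π_g = ∫σ_g dμ.

**DEFINITION 3.1.** A profile is *δ-settled* if

- all but a δ fraction of agents play δ-best replies to ρ in the untolled game; and
- groups of total weight at least 1 − δ face tolls of at most δ on every action.

### 3.2 Best-Reply Dynamics

A profile is an *η-reply* to σ if, in each group, all but an η fraction of agents play η-best replies to σ in the tolled game. An *η-sequence* starts from any profile whose loads are within η of one another, and continues by

σ^{t+1} = (1 − θ_t)σ^t + θ_t b^t,

where b^t is an η-reply to σ^t. The number θ_t ∈ [0, 1] is the fraction of agents who revise. The *time* at step t is θ_0 + … + θ_{t−1}.

Initial behavior is thus arbitrary as long as it does not depend on the random groups. The replies and the θ_t may be chosen by an adversary who knows the scheme.

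A sequence is *synchronous* if every θ_t is 1. It is *exact* if all agents play η-best replies in every b^t. In the terminology of [15], *approximate best-reply dynamics converge* if, for some η > 0, every exact synchronous η-sequence from the uniform start is eventually constant.

### 3.3 Menus of Tolls

A *menu* λ is a finite list of vectors in [0, 2]^A with probability weights. Suppose that agents draw toll vectors from λ independently of their types. Let R_h(x, λ) be the set of action distributions that can result when all of them play h-best replies to x. This set is convex, and

R_η(ρ, λ) ⊆ R_h(x, λ) whenever η + 2L‖ρ − x‖ ≤ h. (1)

The *forcing toll* f^a is 0 on a and 2 elsewhere. It makes a the only h-best reply for every h < 1. To *force x* is to use the menu with weight x(a) on f^a.

A *bank* is a set of G groups of equal weight. To *spread* a menu over a bank, divide [0, 1] into consecutive intervals whose lengths are the menu's weights. This defines a step function whose values are toll vectors. Group g is charged its average over [(g − 1)/G, g/G].

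**LEMMA 3.2.** *If a menu λ of J vectors is spread over a bank, the tolls are 2GJ-Lipschitz in the weights. In every η-reply, the bank's mean load is within 2J/G + 2η of R_η(ρ, λ).*

PROOF. Changing the weights by d changes the step function on a set of measure at most J‖d‖. This gives the first claim. For the second, at most J groups straddle a breakpoint. Changing the actions of those groups and of the agents who err produces a point of R_η(ρ, λ). ∎

Small random tolls smooth the population's response. Put s = δ/(12k). Let F_v(ρ) be the distribution of the action that maximizes v(a, ρ) − q(a) when q is uniform on [0, s]^A. Write F_ν = ∫F_v dν and F = F_μ.

**LEMMA 3.3.**

(a) *If |v(a, ρ) − v′(a, ρ′)| ≤ h for all a, then ‖F_v(ρ) − F_{v′}(ρ′)‖ ≤ 4k²h/s. In particular, F is Λ-Lipschitz with Λ = 4k²L/s.*

(b) *For each α ∈ (0, 1) there is a menu λ° of poly(k, 1/α) vectors in [0, s]^A such that R_h(ρ, λ°) ⊆ B(F(ρ), α/2) for all μ, all ρ, and all h ≤ αs/(8k²).*

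(c) *If every v(a, ·) has an L-Lipschitz gradient, then F(ρ) is within M‖ρ − x‖² of the tangent approximation to F at x, where M = poly(k, L, 1/δ).*

PROOF. Each difference q(a) − q(b) has density at most 1/s. So a given action is h-best but not best with probability at most kh/s. Also, ‖y − y′‖ = 2Σ_a (y(a) − y′(a))⁺ for y, y′ ∈ Δ. Part (a) follows because a best action for one payoff vector is 2h-best for the other.

For (b), the toll vectors that make a an h-best reply form a set {q : q(a) − q(b) ≤ c_b for all b ≠ a}. For each a these sets have VC dimension at most k − 1. By the Vapnik–Chervonenkis theorem, some list of poly(k, 1/α) points gives all of them their uniform probabilities to within α/(8k). Let λ° be uniform on that list. Then every y ∈ R_h(ρ, λ°) satisfies

y(a) ≤ F(ρ)(a) + kh/s + α/(8k) ≤ F(ρ)(a) + α/(4k).

For (c), let Φ_a(z) be the probability that a maximizes z_a − q(a), and let I_a = [z_a − s, z_a]. For b ≠ a,

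∂Φ_a/∂z_b = −s^{−2} ∫_{I_a ∩ I_b} Π_{c ≠ a,b} clip(1 + (y − z_c)/s) dy.

This is bounded by 1/s and is k/s²-Lipschitz in the supremum norm of z. The partial derivatives of Φ_a sum to zero, which determines the remaining one. The claim follows by the chain rule and integration over types. ∎

### 3.4 Storing a Computation in the Population

We first describe a designer who has memory and can run experiments. We then show that a toll scheme can imitate her.

**DEFINITION 3.4.** A *polling procedure* has parameters N, J, K ≥ 1 and ζ, h, r ∈ (0, 1), with r ≤ δ/(8L).

- It makes N *polls* (x_i, λ_i), for 0 ≤ i < N, each chosen using earlier answers and its own coins. Here x_i ∈ Δ, and λ_i is a menu of at most J vectors.
- Let y_i ∈ R_0(x_i, λ_i) be the response when ties are broken toward the lowest action. Each coordinate of y_i is rounded down to a grid of mesh ζ/(2k), shifted by a fresh uniform offset. The *answer* is a nearest point of Δ to the rounded vector, and so is within ζ of y_i.
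- It outputs a point x ∈ Δ and menus λ(ρ) for ρ ∈ B(x, r). These menus share one list of at most J vectors and have K-Lipschitz weights.

Put α = δζ/(24k²N). A run *succeeds* if

(S1) each set R_h(x_i, λ_i) has diameter at most α; and

(S2) for all ρ ∈ B(x, r), we have R_h(ρ, λ(ρ)) ⊆ B(x, r/2), and λ(ρ) puts weight at least 1 − δ/4 on vectors in [0, δ/4]^A.

**LEMMA 3.5.** *Given a polling procedure, put ε = min(α, h/L, r, δ)/100. From its coins and offsets one can build a toll scheme, independent of μ, and choose η > 0 so that the following hold.*

*The size and 1/η are polynomial in k, N, J, K, and 1/ε. For each μ, outside an event of probability at most δ/2, if the run on μ succeeds then every η-sequence is δ-settled from time O(N ln(1/ε)) on.*

*Suppose in addition that λ(ρ) is constant. Suppose also that under each of its vectors, each type in the support of μ has a single h-best reply, the same for all ρ ∈ B(x, r). Then from that time on all exact synchronous η-sequences equal the same strict equilibrium of the tolled game.*

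PROOF. Put S = 5N + 3, β = 1/(2 ln(1/ε)), Q = ⌈4S/β⌉, G = ⌈2(J + k)/ε⌉, and η = min(ε, β/(8S)).

*Groups.* A *main bank* of G groups has total weight 1 − ε. The remaining weight is divided equally among a *test bank* of G groups and a number of groups called *cells*.

A cell's *reading* is the fraction of its members playing action 1. Giving a cell the *command* b ∈ [0, 1] means charging it bf¹ + (1 − b)f². If b is 0 or 1, the cell's reading in any η-reply is within η of b, whatever μ is.

There are two rows of Q cells for a clock. For each poll there is also a *block* of O(k log(k/ζ)) cells, enough to hold the rounded vector in binary.

*The clock.* Define

c = (S/Q) · (sum of first-row readings − sum of second-row readings).

Initially |c| ≤ Sη. Let z be c + β truncated to [0, S]. Give cell j of the first row the command clip(Qz/S − j + 1), and give the second row command 0.

The first-row commands sum to Qz/S, and at most one is fractional. So the clock value of any η-reply is within S/Q + 2Sη ≤ β/2 of z. Since c is linear in the profile, it advances at step t by between θ_tβ/2 and 3θ_tβ/2 until it reaches S − β. After that it stays at least S − β.

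Since β ≤ 1/6, crossing a unit interval takes time at least 2/(3β) − 1 ≥ ln(1/ε). Hence, for each integer j with 0 ≤ j ≤ S − 2:

(∗) Once c ≥ j + 1, the profile is, apart from a weight of at most ε, an average of replies made since c reached j.

*The other tolls.* A block is *legible* if each of its readings is within 1/4 of 0 or 1. It then encodes an answer. If the blocks before i are legible, they determine a poll (x_i, λ_i). The *tolls for poll i* force x_i on the main bank and spread λ_i over the test bank.

If all blocks are legible, they determine x and λ(·). Extend λ(·) to Δ by radial retraction onto B(x, r). If it is constant, round its weights to multiples of 1/G. The *final tolls* charge the test bank f¹ and spread over the main bank the menu

(1 − φ) · (force x) + φ · λ(ρ), where φ = clip(c − 5N − 1).

Legible readings that encode different bits are at least 1/2 apart. So these tolls are Lipschitz where defined, with a polynomial constant by Lemma 3.2. A real-valued Lipschitz function on a subset of a metric space extends to the whole space with the same constant [20]. We extend each toll in this way and truncate to [0, 2].

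Use the tolls for poll i when c ∈ [5i, 5i + 4], and those for poll 0 when c < 0. Use the final tolls when c ≥ 5N. Interpolate linearly in c on the gaps.

Block i has two kinds of command. The *write* commands are the bits obtained by rounding the test bank's mean load on the ith grid. We define them in this way when all coordinates of that load are at least α from the grid, and extend as before. The *keep* command for a cell with reading y is clip(2y − 1/2). Use write when c ≤ 5i + 3 and keep when c ≥ 5i + 4, and interpolate between them.

This completes the scheme, and its size is polynomial.

*Good offsets.* In the run of the procedure on μ, the vector y_i is independent of the ith offset. The probability that some coordinate of some y_i lies within 3α of its grid is therefore at most kN · 12kα/ζ = δ/2. Assume that this does not happen and that the run succeeds.

*Simulation.* By Lemma 3.2 and the choice of G, a bank's mean load in any reply is within 4ε of R_η(ρ, λ), where λ is its menu. This allows for the rounding of weights.

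We claim that whenever c ≥ 5i + 3, block i is legible and holds the ith answer. Assume this for earlier blocks. Then the correct tolls for poll i apply while c ∈ [5i, 5i + 4]. We use (∗) three times.

1. While c ∈ [5i + 1, 5i + 4], we have ‖ρ − x_i‖ ≤ 8ε. The main bank contributes 4ε, the other groups 2ε, and older actions 2ε. By (1), R_η(ρ, λ_i) ⊆ R_h(x_i, λ_i) at these steps.
2. While c ∈ [5i + 2, 5i + 4], the test bank's mean load is therefore within 6ε of the convex set R_h(x_i, λ_i). By (S1) it is within 2α of y_i. So the write commands are exactly the bits of the ith answer.
3. When c first reaches 5i + 3, the readings of block i are within 2ε of those bits. The keep commands therefore equal those bits too. By induction on the step, this remains true forever.

This proves the claim.

*Holding.* When c first reaches 5N + 1, we have ‖ρ − x‖ ≤ 8ε ≤ r. From then on, if ρ ∈ B(x, r), (S2) puts the action distribution of every reply within r/2 + 6ε ≤ r of x. By convexity, ρ stays in B(x, r).

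Once c ≥ 5N + 2, groups of weight at least 1 − δ/4 − 2ε face tolls of at most δ/4. Their η-best replies are (δ/4 + η + 4Lr)-best replies in the untolled game to every point of B(x, r), and δ/4 + η + 4Lr ≤ δ. After further time ln(1/ε), older actions have weight at most ε. At most a δ/4 + 4ε fraction of agents then fail to play δ-best replies, so the profile is settled. The total time is O(S/β).

*Strictness.* Under the additional hypothesis, no main group straddles a breakpoint once φ = 1. Once c ≥ S − β, every cell has command 0 or 1. Every agent therefore has a single η-best reply, which never changes and does not depend on the sequence. This gives the last claim. ∎

### 3.5 Finding and Holding an Equilibrium

It remains to give procedures that succeed. From now on h = αs/(8k²), and λ° is the menu of Lemma 3.3(b). A poll (x, λ°) then satisfies (S1), and its answer is within 2ζ of F(x). Our bounds on N will not depend on α, so these choices are not circular. On strings of answers that cannot occur, a procedure may use any legal polls and output.

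**LEMMA 3.6.** *For any γ ∈ [0, 1), at most 1 + 2H(ζs/(4k²))/ζ² polls of the form (x, λ°) suffice to find x with all coordinates at least γ/k and*

‖x − (1 − γ)F(x) − γu‖ ≤ 6ζ.

PROOF. Let V be a smallest ζs/(4k²)-net of 𝒰. Let μ* be obtained from μ by moving each type to a nearest point of V. By Lemma 3.3(a), F_{μ*} is everywhere within ζ of F.

Maintain a distribution ν on V, initially uniform. By Brouwer's theorem, choose a fixed point x of (1 − γ)F_ν + γu. Poll (x, λ°), and let y be the answer. If ‖y − F_ν(x)‖ ≤ 4ζ, then x is as required.

Otherwise let ψ(v) ∈ [−1, 1] be the inner product of F_v(x) with the sign vector of y − F_ν(x). Since y is within 3ζ of F_{μ*}(x), we have E_{μ*}ψ − E_νψ > ζ. Replace ν by the distribution proportional to νe^{ζψ}. By Hoeffding's lemma, the relative entropy of μ* with respect to ν falls by

ζE_{μ*}ψ − ln E_ν e^{ζψ} ≥ ζ²/2.

It starts at most ln|V| and is never negative. ∎

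The equilibrium found may be unstable. One way to hold it is to force a few agents to cancel the predicted movement of the rest.

**LEMMA 3.7.** *Let γ = δ/4, r ≤ γ/(4kΛ), and ζ ≤ r/48. Suppose that ‖x − (1 − γ)F(x) − γu‖ ≤ r. Let F̃ be a Lipschitz map that is within r/4 of F on B(x, r) and whose coordinates sum to 1. Then (S2) holds for the menu with*

*weight 1 − γ on λ°, and weight x(a) − (1 − γ)F̃(ρ)(a) on each f^a.* (2)

PROOF. The weights on forcing tolls sum to γ, and each is at least γ/k − r − Λr − r/4 > 0. Every response has the form x + (1 − γ)(y − F̃(ρ)) with y ∈ R_h(ρ, λ°). It is therefore within α/2 + r/4 ≤ r/2 of x. ∎

With finitely many types we can do better. Constant small tolls make everyone's choice strict, although the designer cannot tell the types apart.

**LEMMA 3.8.** *Suppose that μ has at most m types. Put h₀ = δs/(2mk²), r = h₀/(4L), and ζ = r²/(64k). Given x with ‖x − F(x)‖ ≤ 6ζ, a further ⌈1/ζ⌉ polls produce a constant menu. With probability at least 1 − δ/2, these polls satisfy (S1), and the menu satisfies (S2) and the additional hypothesis of Lemma 3.5.*

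PROOF. Draw ξ uniformly from [0, s]^A, independently of x. For each ranking of A, define the toll vector

q(a) = 3s(rank(a) − 1) + ξ(a) ≤ δ/4.

Fix a type and a pair of distinct actions. The number v(a, x) − v(b, x) − ξ(a) + ξ(b) is within h₀ of a multiple of 3s with probability at most 2h₀/s. So with probability at least 1 − δ/2 this happens for no type and pair. In that event every type has a single h₀-best reply to x under *every* ranking. Since h + 2Lr ≤ h₀, this is also its only h-best reply to each ρ ∈ B(x, r). This gives (S1) for any poll (x, q), and the additional hypothesis for any menu of these vectors.

Now take d ∈ ℝ^A and rank the actions in decreasing order of d. Suppose that a is an s-best reply of v to x in the untolled game. Any action ranked after a costs at least 2s more, so v does not choose it. Since F_v(x) is supported on s-best replies, the response y to this ranking satisfies

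d · y ≥ d · F(x). (3)

Start with d_0 = 0. For j = 1, …, ℓ, where ℓ = ⌈1/ζ⌉, poll x with the ranking given by d_{j−1}. Let y_j be the response and ŷ_j the answer, and set d_j = d_{j−1} + x − ŷ_j. By (3),

d_{j−1} · (x − ŷ_j) ≤ 7ζ‖d_{j−1}‖_∞ ≤ 7ζ(j − 1).

Also ‖x − ŷ_j‖₂² ≤ 2. Summing gives ‖d_ℓ‖₂² ≤ 7ζℓ² + 2ℓ ≤ 9ζℓ². So the average of the y_j is within 3√(kζ) + ζ ≤ r/2 of x. Output the uniform menu on the ℓ vectors polled. For each ρ ∈ B(x, r), its only response is that average. ∎

### 3.6 Convergence Theorem

**THEOREM 3.9.** *In each case below there is a random toll scheme of size at most P, chosen without knowledge of μ, with the following property. For every game μ covered by the case, with probability at least 1 − δ, every (1/P)-sequence is δ-settled from time P on.*

(a) *All games with L-Lipschitz types. Here P = (kL/δ)^{O(k)}.*

(b) *All games on a known class 𝒰 whose utilities also have L-Lipschitz gradients. Here P = poly(k, L, 1/δ, H(α₁)), with 1/α₁ = poly(k, L, 1/δ).*

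(c) *All games with at most m types from a known class 𝒰. Here P = poly(k, L, m, 1/δ, H(α₁)), with 1/α₁ = poly(k, L, m, 1/δ).*

*In case (c), on the same event, all exact synchronous (1/P)-sequences equal one strict equilibrium of the tolled game from stage P on. Thus approximate best-reply dynamics converge in the sense of [15].*

PROOF. By Lemma 3.5, it suffices to give a procedure with suitable parameters that succeeds with probability at least 1 − δ/2.

(a) Put γ = δ/4, r = γ/(4kΛ), and ζ = r/48. Poll with λ° every point of Δ whose coordinates are multiples of 1/⌈kΛ/ζ⌉. There are (kL/δ)^{O(k)} such points.

Interpolate the answers affinely on the standard triangulation, whose simplices have diameter at most ζ/Λ. This gives a map F̃ : Δ → Δ within 3ζ of F, with Lipschitz constant poly(k, L, 1/δ). Let x be a fixed point of (1 − γ)F̃ + γu, and apply Lemma 3.7.

(b) Put γ = δ/4, r = min(γ/(4kΛ), 1/(104M)), and ζ = r/48. Find x by Lemma 3.6. Poll with λ° the point x and the points x + r(e_a − e_k) for a < k, where e_a is a unit vector. These points lie in Δ. Let F̃ be the affine map that interpolates the k answers.

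By Lemma 3.3(c), each answer is within 2ζ + 4Mr² of the tangent approximation to F at x. Each ρ ∈ B(x, r) is an affine combination of the polled points with coefficients of total absolute value at most 3. Hence

‖F̃(ρ) − F(ρ)‖ ≤ 3(2ζ + 4Mr²) + Mr² ≤ r/4.

The map F̃ is O(1/r)-Lipschitz, and Lemma 3.7 applies.

(c) Take r and ζ from Lemma 3.8. Apply Lemma 3.6 with γ = 0, and then Lemma 3.8. ∎

In a random matching game, a type is a payoff matrix in [0, 1]^{k×k}. Utilities are linear in ρ, and H(α) = O(k² log(2/α)). Case (b) therefore gives P = poly(k, 1/δ) for every distribution of payoff matrices.

We now turn to n agents, with types and groups drawn independently. In each round an agent receives a random payoff in [0, 1], less her toll at that round's loads. Given the past and the current actions, the payoff has mean v(a, ρ), where a is her action and ρ is that round's action distribution.

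An *ε-stage learner* [15] keeps a base action for a stage of τ rounds. In each round she instead tries a uniformly random other action with probability ε. Her first base action is uniform. Each later one is the action with the best average net payoff in the stage just ended. All agents use the same stages.

**COROLLARY 3.10.** *In each case of Theorem 3.9, there are n₀ and ε = 1/poly(P), independent of μ, such that the following holds for all n ≥ n₀ and T ≥ P. Let the agents be ε-stage learners with τ = poly(P) ln(2T), except that in each stage up to εn agents, chosen before that stage, act arbitrarily.*

*With probability at least 1 − 2δ, in every stage from P to T, all but a 2δ fraction of base actions are 2δ-best replies in the untolled game to the distribution of base actions.*

PROOF. We may assume that P ≥ max(k, L, 1/δ). Let ε be a small constant times P^{−4}. Partition 𝒰 into finitely many sets of diameter at most ε. For large n₀, with probability at least 1 − δ/2, the following are all within ε of their expectations in L1: the group sizes as fractions of n, each group's frequencies of these sets, and the initial loads.

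Let σ^t_g(v) be the distribution of stage-t base actions among members of g whose types lie in the same set as v. Define it arbitrarily if there are none.

Fix a round of stage t, and condition on the past and on one learner's action a. Each realized load is within O(Pε) of π^t_g in expectation. So the learner's expected net payoff is within O(P³ε) of v(a, ρ^t) − p_g(π^t)(a).

Throughout the stage she plays each action with a fixed probability of at least ε/k. Apply the Azuma–Hoeffding inequality to her payoff totals and action counts. All her averages are accurate to O(P³ε), except with probability 4k·exp(−τ/poly(P)).

By Markov's inequality and a union bound, with probability at least 1 − δ/2, at most an ε fraction of any group is inaccurate in any stage up to T. Then (σ^t) is a synchronous (1/P)-sequence up to stage T, and Theorem 3.9 applies. Passing back to the actual agents changes fractions and payoffs by O(Pε) ≤ δ. ∎

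### 3.7 A Deterministic Scheme

Randomization can be removed if we bound the number of unsettled stages without saying when they occur. The resulting scheme also recovers when the game changes.

**THEOREM 3.11.** *For each k, L, and δ there are one toll scheme and an η > 0 with the following property. In every game with L-Lipschitz types, every synchronous η-sequence is δ-settled at all but exp((kL/δ)^{O(k)}) stages. The same bound holds afresh after each change of μ during the sequence.*

PROOF. Put γ = δ/4 and r = γ/(8kΛ). The maps F_μ are all Λ-Lipschitz. So we can choose Z ≤ exp((kL/δ)^{O(k)}) of them, F¹, …, F^Z, such that every F_μ is within r/8 of one of them. Call such an index *correct* for μ. Let x^j be a fixed point of (1 − γ)F^j + γu. Take λ° and h from Lemma 3.3(b) with α = r/8.

*Rule j* uses menu (2), with x = x^j and F̃ = F^j, when ‖ρ − x^j‖ ≤ r. It forces x^j when ‖ρ − x^j‖ ≥ 2r, and mixes the two menus linearly in between. The weights are nonnegative because 2Λr < γ/k.

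Spread the rules over a main bank as in Lemma 3.5, with ε = min(r, h)/100 and η ≤ ε. Under a correct rule j, every reply to every profile has action distribution within r/8 + α/2 + 6ε ≤ r/2 of x^j.

The remaining agents store a pointer c, a real number modulo 10Z. Identify its range with a circle in (0, 1)² that misses the diagonal. Take two rows of Q cells, each commanded like the first row of the clock. Their mean readings at the next stage can then be set to any point of [0, 1]², with error at most 1/Q + η in each coordinate.

On a thin annulus around the circle, read c by radial projection. For large Q and small η, a commanded pointer is read back with error at most 1/4. Near the diagonal, where sequences start, command some fixed point of the circle. As before, extend all commands and tolls to the remaining readings as Lipschitz functions.

Use rule j when c ∈ [10j, 10j + 9], and interpolate on the gaps. Choose a Lipschitz *alarm* χ(c, ρ) ∈ [0, 1] such that

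- χ = 0 if, for some j, c ∈ [10j + 2, 10j + 7] and ‖ρ − x^j‖ ≤ r/2;
- χ = 1 unless, for some j, c ∈ (10j + 1, 10j + 8) and ‖ρ − x^j‖ < r.

Let ⟨c⟩ equal the integer i on [i − 1/4, i + 1/4], and be linear in between. Command the pointer ⟨c⟩ + χ. From stage 1 on, whatever μ is,

c_{t+1} = ⟨c_t⟩ + χ_t + e_t, with |e_t| ≤ 1/4.

Lift c to the real line. It moves by at most 3/2 per stage. The integer ⌊c + 1/4⌋ never falls, and it rises whenever χ = 1.

Start from any stage t ≥ 1 after which μ is fixed. Choose a correct j, lifted so that 10j − 10Z ≤ c_t < 10j. Consider the first later stage, if any, with c ≥ 10j + 11/4. The pointer is then in I = [10j + 11/4, 10j + 17/4]. Rule j applied at the preceding stage, so ρ ∈ B(x^j, r/2) and χ = 0. By induction, the pointer stays in I and χ stays 0. Hence χ = 1 at no more than 10Z + 4 stages.

Finally, suppose that χ < 1 at two consecutive stages. The pointer moves by at most 3/2, so both stages use the same rule j, and both have ρ ∈ B(x^j, r). The second stage is then settled, whether or not j is correct, by the estimate in the holding step of Lemma 3.5. So at most 20Z + 10 stages are unsettled. ∎

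## 4. IMPOSSIBILITY RESULTS

For z ∈ [−4, 4], let Γ_z be the following game with two actions and one type. The two utilities sum to 1, and v(1, ρ) − v(2, ρ) is 6ρ(1) − 3 + z truncated to [−1, 1]. These utilities are 2-Lipschitz.

Our first result is an instance of Maskin's monotonicity argument [19].

**PROPOSITION 4.1.** *No toll scheme gives each of Γ₋₄, Γ₀, and Γ₄ a unique equilibrium that is δ-settled. A random scheme therefore fails to do so in one of these games with probability at least 1/3.*

PROOF. A settled equilibrium of the tolled Γ₄ has ρ(1) ≥ 1 − δ > 2/3. There Γ₀ and Γ₄ have the same utilities, so it is also an equilibrium of the tolled Γ₀. In the same way, Γ₋₄ supplies an equilibrium of the tolled Γ₀ with ρ(1) < 1/3. ∎

In particular, Theorem 3.9(c) becomes false if we ask for dominant strategies, dominance solvability, or contracting best replies.

The second result is a form of Lamport's Buridan principle [17]. It shows that Theorem 3.9 needs randomization, and that Theorem 3.11 cannot have a deadline.

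**PROPOSITION 4.2.** *Fix a toll scheme, η > 0, and t. For some z, an exact synchronous η-sequence of the tolled Γ_z from the uniform start is not δ-settled at stage t.*

PROOF. Let each group play action 1 with probability clip(1/2 + D/(2η)), where D is the net advantage of action 1 at the previous stage. This defines an exact sequence in which ρ^t(1) is continuous in z.

Suppose that stage t is settled for all z. Then ρ^t(1) is at most δ at z = −4 and at least 1 − δ at z = 4. So it equals 1/3 at some z₁, and 2/3 at some z₂ > z₁. At both points each action has mass greater than δ, so both actions are δ-best replies. This forces |z₁ − 1| ≤ δ and |z₂ + 1| ≤ δ, contradicting z₁ < z₂. ∎

The last result uses a theorem of Babichenko [2], which extends [5] to randomized algorithms. There are constants C and ε₀ ∈ (0, 1) with the following property. Given a map f : [0, 1]^d → [0, 1]^d that is C-Lipschitz in the supremum norm, finding y with ‖f(y) − y‖_∞ ≤ ε₀ with probability at least 2/3 requires 2^{Ω(d)} evaluations of f in the worst case.

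**PROPOSITION 4.3.** *For even k, there are L = O(k) and δ = Ω(1/k) for which any random scheme with the guarantee of Theorem 3.9(a) needs time 2^{Ω(k)}, regardless of its size and of η.*

PROOF. Let k = 2d, name the actions i⁺ and i⁻ for i ≤ d, and put δ = ε₀/(4d). Define y_i = min(1, dρ(i⁺)). There are d equally common types. Type i gets 1/2 from i⁻, gets (1 + f_i(y) − y_i)/2 from i⁺, and gets 0 from other actions. These utilities are O(d)-Lipschitz.

Consider a settled profile. If f_i(y) > y_i + ε₀, then i⁺ is the only δ-best reply of type i. Hence y_i ≥ 1 − dδ and f_i(y) > 1, which is impossible. If f_i(y) < y_i − ε₀, then i⁺ is a δ-best reply for no type. Hence y_i ≤ dδ and f_i(y) < 0, which is also impossible.

So a settled profile yields an approximate fixed point. Each stage of a synchronous best-reply sequence can be simulated with one evaluation of f. ∎

## 5. DISCUSSION

### Cost of the Tolls

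Tolls must sometimes be large before play settles. Exchange the two utilities in Γ₀ and start everyone on one action. If tolls are always below 1/2, synchronous best replies alternate forever. After play settles, our schemes still apply large tolls to at most a δ fraction of agents, including those who store the computation.

### Computation

Our bounds count stages and rounds of play. Evaluating the toll function requires computing approximate fixed points, which we do not claim can be done efficiently. The polynomials have high degree, and we have run no simulations.

### Other Learning Algorithms

We allow any revision rate, but it must be common to all types and groups. We do not know whether tolls can handle arbitrary asynchrony or general no-regret learners. We also treat agents as myopic learners, and do not consider coalitions large enough to alter a cell.

### Quality of the Equilibrium

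A settled profile is an approximate equilibrium. It need not be efficient or close to an exact equilibrium. A designer who wants a particular kind of outcome can first choose a Lipschitz anonymous game whose approximate equilibria are acceptable, and then add our tolls.

## 6. CONCLUSION

Kash, Friedman, and Halpern reduced learning in large systems to the design of a game with convergent best-reply dynamics. We have shown that a designer who can observe group loads and charge tolls can solve this design problem with high probability and to any accuracy. She needs only a Lipschitz constant and a bound on the number of types. With arbitrarily many types, she can still keep play in approximate equilibrium. Dominance solvability cannot be guaranteed in this way.
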